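\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newenvironment{example}{\par\medskip\noindent\textbf{Example.}\ }{\par\medskip}
\newcommand{\IW}{\mathrm{IW}}
\newcommand{\BS}{\mathrm{Beam}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\up}{{\uparrow}}
\newcommand{\prule}[2]{\{#1\}\mapsto\{#2\}}

\title{General Policies, Rule Depth, and Effective Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bonet and Geffner showed that problems with an optimal Markovian policy over goal-separating features $\Phi$ have width at most $|\Phi|$ once the features are encoded, and that a terminating sketch of width $k$ solves a problem with $N$ atoms in $O(N^{|\Phi|+k})$ expansions. We prove bounds that need neither the Markovian property nor access to the rules. They hold for acyclic rules over linear features, and replace $|\Phi|$ by the depth $d$ of the rules, which is at most the number of numerical features. If a policy is sound and the feature values are below $N$, then $\IW(\max\{1,d\})$ finds a plan once $O(N)$ derived atoms are added, whether or not the policy is optimal. If a sketch is sound at width $k$, a beam search that is given only $\Phi$ and $k$ finds a plan in $O(N^{d+k})$ expansions. If a policy is optimal, sound or not, the width itself is at most $\max\{1,d\}$ in an encoding that adds a step counter and a finite memory. These exponents are optimal for every acyclic rule set of depth $d\ge1$. For fixed $d\ge1$, the worst-case cost of not knowing the rules is singly exponential in $|\Phi|$ under soundness, and doubly exponential without it.
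\end{abstract}

\section{Introduction}

The procedure $\IW(k)$ is a breadth-first search that discards a state unless it is the first to make some tuple of at most $k$ atoms true. It solves problems of width at most $k$ optimally, and it underlies successful planners (Lipovetzky and Geffner 2012, 2017). Width is hard to compute and to approximate (Nguyen 2026; Kaczmarczyk and Schierreich 2026), so it is useful to have properties of a whole domain which guarantee that such a search succeeds.

Bonet and Geffner (2021) found one in general policies. Suppose that a policy over goal-separating features $\Phi$ is optimal and Markovian. Then the problems have width at most $|\Phi|$ when the features are encoded, and a search that knows $\Phi$ solves them optimally in $O(N^{|\Phi|})$ expansions, where $N$ is the number of atoms (their Theorems 11 and 12).\footnote{Theorem numbers refer to the long version, arXiv:2012.08033.} Their result for non-optimal behavior is of a different kind. A terminating sketch of width $k$ yields a plan in $O(N^{|\Phi|+k})$ expansions (their Theorem 37), but the search has to be given the rules.

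Both limitations persist in later work. The journal version characterizes width through envelopes of optimal policies (Bonet and Geffner 2024). Sketch rules are learned and then handed to the search (Drexler, Seipp, and Geffner 2022). Executions are bounded by counting feature valuations, which gives as exponent the number $m$ of numerical features; see Drexler et al.\ (2026) for a recent bound of this form for indexical policies.

We show that the features alone are enough, and that the right exponent is the \textbf{depth} $d\le m$ of the rules. We consider acyclic rule sets, which include the terminating ones. Our soundness condition holds for the policies that solve a class structurally and for the sketches of bounded width, both in the sense of Bonet and Geffner (2021). The results are as follows.
\begin{enumerate}
\item A sound acyclic policy, which need be neither optimal nor Markovian, makes $\IW(|\Phi|)$ complete when the features are encoded. If the feature values are below $N$ and sums of features are encoded as well, $\IW(\max\{1,d\})$ is complete (Theorem~\ref{thm:eff}). The plans found need not be optimal.
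\item A sound acyclic sketch of width $k$ makes a beam search complete in $O(N^{d+k})$ expansions. The search does not see the rules (Theorem~\ref{thm:beam}).
\item An acyclic optimal policy, sound or not, bounds the width by $\max\{1,d\}$ in a rule-independent encoding with memory (Theorem~\ref{thm:opt}). Atoms defined from the current feature values do not suffice for this.
\item For each acyclic rule set with $d\ge1$, these exponents are attained (Theorem~\ref{thm:tight}). The factor $(2d+1)^m$ paid by the beam search is needed, up to a polynomial in $m$ for fixed $d$. Without soundness a doubly exponential factor is needed (Theorems~\ref{thm:sort} and~\ref{thm:double}).
\end{enumerate}

Several ingredients are borrowed. Depth counts the rounds of a parallel form of \textsc{Sieve} (Srivastava et al.\ 2011), where features may progress in either direction, as in Bonet and Geffner (2025). Ranking functions and exact exponents for the length of runs are known for size-change systems (Ben-Amram and Lee 2009; Colcombet, Daviaud, and Zuleger 2014; Zuleger 2015). Theorems~\ref{thm:realize}--\ref{thm:rank} and the nested walk in Theorem~\ref{thm:tight} adapt that analysis to policy rules. Our contribution is the search that exploits a ranking without knowing it, together with the lower bounds on such searches. Calling IW inside a search over features follows hierarchical IW (Junyent, G\'omez, and Jonsson 2021), and keeping one best state per niche is the idea of MAP-Elites (Mouret and Clune 2015).

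The next two sections fix the notions of width, policies, and sketches. We then define depth, and use it in turn for sound policies, sound sketches, and optimal policies. The lower bounds come last.

\section{Width}

A problem $P$ has $N$ atoms, states that are sets of atoms, goal states, and a non-goal initial state $s_0$. A state has at most $b$ successors, and a transition flips a bounded number of atoms. A search algorithm can expand any state that it has generated. It observes the atoms, feature values, and goal status of the generated states, and it solves $P$ when it generates a goal.

\begin{definition}[Width]
A chain $t_0,\ldots,t_L$ of atom tuples is \textbf{admissible} if $t_0$ holds in $s_0$, each optimal plan for $t_i$ with $i<L$ extends by one action to an optimal plan for $t_{i+1}$, and each optimal plan for $t_L$ is optimal for $P$. The \textbf{width} $w(P)$ is the least $k$ such that some admissible chain has tuples of at most $k$ atoms. It is set to $0$ if one step solves $P$, and to $\infty$ if $P$ is unsolvable.
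\end{definition}

We let $\IW(k)$ test for the goal when it generates a state. It always expands $s_0$, and $\IW(0)$ expands nothing else.

\begin{theorem}[Lipovetzky and Geffner 2012]\label{thm:iw}
For fixed $k$, $\IW(k)$ expands $O(N^k)$ states, and for $k\ge1$ it runs in time $O(bN^{2k-1})$. If $w(P)\le k$, it finds an optimal plan.
\end{theorem}

We use a worst-case version of the effective width of the same authors.

\begin{definition}[Effective width]
The \textbf{effective width} $e(P)$ is the least $k$ such that $\IW(k)$ solves $P$ for every order in which successors are generated.
\end{definition}

Theorem~\ref{thm:iw} gives $e(P)\le w(P)$.

\section{Generalized Policies and Sketches}

Let $\Phi$ be a set of state features, of which $m$ are numerical and the rest boolean. Numerical features take non-negative integer values and are \textbf{linear}: each takes at most $N$ values on the reachable states of $P$. We write $T\ge N$ for a bound on the time needed to evaluate the features in a state. The $O$-notation treats $\Phi$ and $k$ as fixed.

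The \textbf{valuation} $f(s)$ lists the feature values in $s$. The \textbf{boolean valuation} $\beta(s)$ lists the values of the boolean features and says which numerical features are zero. We let $\nu\le2^{|\Phi|}$ be the number of boolean valuations of reachable states.

A rule $C\mapsto E$ has conditions of the form $p$, $\neg p$, $n=0$, $n>0$, and effects of the form $p$, $\neg p$, $p?$, $n\dn$, $n\up$, $n?$. A pair of valuations is compatible with the rule if the first satisfies $C$ and the features change as $E$ prescribes. A question mark permits any change, and features absent from $E$ keep their values.

The \textbf{type} of a pair of valuations consists of their two boolean valuations and, for each numerical feature, whether it decreases, increases, or stays equal. There are at most $6^{|\Phi|}$ types, and compatibility depends only on the type. We can therefore work with sets of types.

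\begin{definition}[Rule sets]
A \textbf{rule set} $R$ is a set of types. A pair of valuations, or of states, is in $R$ if its type is. The set $R$ is \textbf{acyclic} if there are no valuations $f_0,\ldots,f_\ell=f_0$, $\ell\ge1$, with all pairs $(f_i,f_{i+1})$ in $R$.
\end{definition}

The features separate goals if $\beta(s)$ determines whether a reachable state $s$ is a goal. In that case, when converting rules into types, we omit the types that start at a goal valuation, since they are never used. With this convention, terminating policies and well-formed sketches are acyclic (Bonet and Geffner 2021, Theorem 28). Our upper bounds do not otherwise use goal separation.

As a \textbf{policy}, $R$ allows the trajectories from $s_0$ whose transitions are in $R$ and which stop at the first goal. It solves $P$ if every maximal such trajectory ends in a goal, and it is optimal if all of them are shortest plans. As a \textbf{sketch}, $R$ defines for each non-goal state $s$ a subproblem $P[s]$. Its initial state is $s$, and its goals are the goals of $P$ and the states $s'$ with $(s,s')$ in $R$. If $R$ is acyclic, $s$ is not a goal of $P[s]$.

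\begin{definition}[Soundness]\label{def:sound}
A rule set $R$ is \textbf{$k$-sound} in $P$ if there is a set $W$ of boolean valuations with $\beta(s_0)\in W$ such that, for every reachable non-goal state $s$ with $\beta(s)\in W$:
\begin{enumerate}
\item $w(P[s])\le k$, and
\item each goal of $P[s]$ closest to $s$ is a goal of $P$ or has its boolean valuation in $W$.
\end{enumerate}
\end{definition}

This covers two notions of Bonet and Geffner (2021). Their sketches of width $k$ satisfy $w(P[s])\le k$ in all reachable states, so they are $k$-sound with $W$ the set of all boolean valuations.

Their policies that solve a class structurally are $0$-sound. Such a policy has a compatible transition in each reachable non-goal state where the condition of a rule holds. Moreover, in its policy graph, each node reachable from $\beta(s_0)$ is connected to a goal node. Let $W$ be the set of these nodes. A non-goal node in $W$ has an outgoing edge, so some rule applies there and a compatible transition exists. Every compatible transition from $W$ stays in $W$.

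Dead ends are allowed by Definition~\ref{def:sound}, as long as their boolean valuations lie outside $W$.

\section{Rule Depth}

The \textbf{type graph} $G_0$ of $R$ has the boolean valuations as nodes and the types in $R$ as edges. Loops and parallel edges are allowed. By a component we mean a strongly connected component, and an edge is internal if both its ends lie in one component.

We call $n\dn$ and $n\up$ \textbf{directed features}. For a component $C$, the set $X(C)$ contains $n\dn$ if some internal edge of $C$ decreases $n$ and none increases it. It contains $n\up$ in the symmetric case.

\begin{definition}[Depth]
The graph $G_{j+1}$ keeps, from each component $C$ of $G_j$, the internal edges that change no feature in $X(C)$. It has no other edges. The \textbf{depth} of $R$ is the least $d$ such that $G_d$ has no cycle. For $j\ge1$, $X_j(\beta)$ denotes $X(C)$ for the component $C$ of $\beta$ in $G_{j-1}$.
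\end{definition}

The sets $X_1(\beta),X_2(\beta),\ldots$ involve disjoint sets of features. Indeed, the components of $\beta$ are nested, and no edge that changes a feature of $X_j(\beta)$ survives inside the later ones. For $j>d$ the set $X_j(\beta)$ is empty.

The first result turns walks in the type graph into sequences of valuations. A segment of a walk is \textbf{monotone} for $n$ if it does not contain both an increase and a decrease of $n$.

\begin{theorem}\label{thm:realize}
Consider a finite or two-way infinite walk in $G_0$. Suppose that for each numerical feature $n$, each segment that is monotone for $n$ changes $n$ at most $h$ times. Then some sequence of valuations with values at most $h+1$ has the edges of the walk as its consecutive types. If the walk is periodic, so is the sequence.
\end{theorem}

\begin{proof}
Boolean features are read from the nodes. Fix $n$ and a position $a$ of the walk. Let $\mathit{down}(a)$ count the decreases of $n$ after $a$ and before the next increase. Let $\mathit{up}(a)$ count the increases before $a$ and after the previous decrease. Both are at most $h$. Give $n$ the value $0$ at $a$ if the node says so, and the value $1+\max\{\mathit{down}(a),\mathit{up}(a)\}$ otherwise.

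An edge that leaves $n$ equal preserves both counts and the truth of $n=0$, so it preserves the value. If the edge from $a$ to $a+1$ decreases $n$, then $n>0$ at $a$, $\mathit{down}(a)=\mathit{down}(a+1)+1$, and $\mathit{up}(a+1)=0$. Hence the value decreases. Increases are symmetric. The counts are periodic when the walk is.
\end{proof}

\begin{theorem}\label{thm:depth}
An acyclic rule set has depth at most $m$.
\end{theorem}

\begin{proof}
Suppose that a component $C$ of some $G_j$ has an internal edge and $X(C)=\emptyset$. Take a closed walk $u$ through all internal edges of $C$. Each numerical feature either is unchanged along $u$, or is both increased and decreased. Theorem~\ref{thm:realize} applies with $h=2|u|$ to the two-way infinite repetition of $u$. It gives a cycle of valuations, which is impossible.

Thus, if $G_m$ had a cycle through $\beta$, the sets $X_1(\beta),\ldots,X_{m+1}(\beta)$ would all be non-empty. This would require $m+1$ numerical features.
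\end{proof}

We now measure progress. Since feature values may be large, we use only their order. A \textbf{scale} $V$ assigns to each numerical feature $n$ a set $V_n$ of at most $N$ integers. It covers a state $s$ if $n(s)\in V_n$ for all $n$. For such a state, define
\[
c_{n\dn}(s)=|\{v\in V_n: v>n(s)\}|,\qquad
c_{n\up}(s)=|\{v\in V_n: v<n(s)\}|.
\]
For a set $X$ of directed features that mentions each feature at most once, the \textbf{score} of $s$ is $S_X(s)=\sum_{x\in X}c_x(s)$.

Number the components of each $G_j$ so that edges between components lead to larger numbers, and let $\tau_j(\beta)$ be the number of the component of $\beta$. The \textbf{rank} of a state $s$ with boolean valuation $\beta$ is
\[
\rho_V(s)=\big(\tau_0(\beta),\,S_{X_1(\beta)}(s),\,\tau_1(\beta),\,\ldots,\,S_{X_d(\beta)}(s),\,\tau_d(\beta)\big).
\]
Ranks are compared lexicographically. We put $H=\nu\,(mN)^d$, read as $\nu$ when $d=0$.

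\begin{theorem}\label{thm:rank}
Let $R$ be acyclic with depth $d$, and let $V$ cover the reachable states $s$ and $s'$.
\begin{enumerate}
\item If $(s,s')$ is in $R$, then $\rho_V(s')>\rho_V(s)$.
\item Adding values to $V$ does not decrease $\rho_V(s)$.
\item The rank $\rho_V(s)$ lies in a set of at most $H$ vectors that depends on neither $s$ nor $V$.
\end{enumerate}
\end{theorem}

\begin{proof}
For 1, the type of $(s,s')$ is an edge from $\beta=\beta(s)$ to $\beta'=\beta(s')$. Let $j\le d$ be largest such that this edge is in $G_j$. For each $i<j$, the edge is internal in $G_i$ and changes no feature of $X_{i+1}(\beta)=X_{i+1}(\beta')$. So the two ranks agree in all entries before $\tau_j$.

If the edge is not internal in $G_j$, then $\tau_j$ increases. Otherwise $j<d$, because $G_d$ has no cycle, and $\beta$ and $\beta'$ share $\tau_j$ and $X_{j+1}$. As the edge is not in $G_{j+1}$, it changes some feature of $X_{j+1}(\beta)$. Every such change has the direction recorded in that set, so the score increases.

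For 2, no count $c_x(s)$ decreases. For 3, a rank is determined by $\beta(s)$ and by $d$ scores in $\{0,\ldots,m(N-1)\}$.
\end{proof}

\begin{example}
The Delivery policy of Bonet and Geffner (2021) uses a boolean feature $\mathit{hold}$, the distances $p$ and $t$ to a package and to the target, and the number $n$ of undelivered packages. Its rules are
\begin{align*}
&\prule{\neg \mathit{hold},p>0}{p\dn,t?}, && \prule{\neg \mathit{hold},p=0}{\mathit{hold}},\\
&\prule{\mathit{hold},t>0}{t\dn}, && \prule{\mathit{hold},n>0,t=0}{\neg \mathit{hold},n\dn,p?}.
\end{align*}
No rule increases $n$, so $G_1$ has no edge of the last rule. Then $\mathit{hold}$ is constant in each component of $G_1$, and the internal edges of a component all decrease $p$ or all decrease $t$. The depth is thus at most $2$, while $m=3$ and $|\Phi|=4$.
\end{example}

\section{Generalized Policies and Effective Width}

The entries $\tau_j$ of a rank depend on the whole rule set, and a blind search cannot compute them. It does not have to, because they are equal in states with the same boolean valuation. It is enough to expand a best state for each boolean valuation.

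We consider two ways in which an encoding can ensure this. First, a tuple $t\subseteq s$ \textbf{certifies} $s$ if every reachable state $s'\supseteq t$ has $\beta(s')=\beta(s)$ and is at least as advanced as $s$. By this we mean that $n(s')\le n(s)$ for each $n\dn$, and $n(s')\ge n(s)$ for each $n\up$, in $\bigcup_jX_j(\beta(s))$. When the features are represented explicitly, the $|\Phi|$ atoms that give their values certify $s$.

Second, suppose that the feature values are below $N$, and use the scale $V_n=\{0,\ldots,N-1\}$. The encoding $P^+$ adds to $P$ the derived atoms $[\beta,X,v]$, which hold in $s$ when $\beta(s)=\beta$ and $S_X(s)=v$. There are at most $2^{|\Phi|}3^m(mN+1)=O(N)$ of them. They are functions of $f(s)$ and do not depend on any rules.

As in Bonet and Geffner (2021), $\IW_\Phi$ is the breadth-first search that expands only the first state with each valuation.

\begin{theorem}\label{thm:eff}
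Suppose that some \textbf{acyclic} rule set of depth $d$ is \textbf{$0$-sound} in $P$. Then:
\begin{enumerate}
\item $\IW_\Phi$ solves $P$.
\item If every reachable state is certified by a tuple of at most $k$ atoms, then $e(P)\le k$. In particular, $e(P)\le|\Phi|$ if the features are represented explicitly.
\item If the feature values are below $N$, then $e(P^+)\le\max\{1,d\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a scale that covers all reachable states; in case 3 take the scale of $P^+$. Suppose that the search ends without generating a goal. Among the generated states with boolean valuation in $W$, which include $s_0$, choose $s$ of largest rank.

We claim that some expanded state $s^*$ has $\beta(s^*)=\beta(s)$ and $\rho(s^*)\ge\rho(s)$. In case 1, take the first generated state with valuation $f(s)$. In case 2, take the first generated state that contains a given certifying tuple of $s$ with at most $k$ atoms. In case 3, put $\beta=\beta(s)$ and take the first generated state that contains
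\[
\big\{\,[\beta,\,X_j(\beta),\,S_{X_j(\beta)}(s)] \;:\; 1\le j\le\max\{1,d\}\,\big\}.
\]
This tuple determines the boolean valuation and the rank. In each case $s^*$ is novel, so it is expanded.

By soundness, some successor $s'$ of $s^*$ is a closest goal of $P[s^*]$. It was generated, so it is not a goal of $P$. Hence $(s^*,s')$ is in $R$ and $\beta(s')\in W$. Theorem~\ref{thm:rank} gives $\rho(s')>\rho(s^*)\ge\rho(s)$, contrary to the choice of $s$.
\end{proof}

\begin{example}
An agent must go from one corner of an $m$-dimensional grid of side $r\ge3$ to the opposite corner, the origin. The features are its coordinates $x_i$, and the rules are $\prule{x_i>0}{x_i\dn}$. This policy is optimal and Markovian. With the features encoded, the width is exactly $m$, since a smaller tuple true at the origin is reached earlier elsewhere. Also, $\IW_\Phi$ expands $\Theta(N^m)$ states. The depth is $1$, so $\IW(1)$ solves $P^+$ in $O(N)$ expansions.
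\end{example}

\begin{example}
An agent must visit all vertices of a connected undirected graph. Let $u$ count the unvisited vertices, and let $\delta$ be the distance to a nearest one, or $0$ if none is left. The rules $\prule{u>0,\delta>0}{\delta\dn}$ and $\prule{u>0}{u\dn,\delta?}$ are acyclic. They are $0$-sound, because a step toward a nearest unvisited vertex satisfies one of them. Thus $\IW(2)$ is complete when $u$ and $\delta$ are encoded.

An optimal plan would decide whether a Hamiltonian path starts at the initial vertex. So unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time encoding with the same plans has bounded width. Effective width cannot then be replaced by width in Theorem~\ref{thm:eff}.
\end{example}

\section{Serialized Search without the Rules}

When $k>0$, a subgoal is several steps away, and each subproblem needs its own novelty table. We therefore call $\IW(k)$ from the states of a beam. The beam has one slot for each order that the unknown rules might impose on a boolean valuation.

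A \textbf{priority list} of length $D$ is a sequence $(X_1,\ldots,X_D)$ of sets of directed features, possibly empty, in which each numerical feature occurs at most once. There are $(2D+1)^m$ such lists.

\begin{definition}[Beam search]
The procedure $\BS(k,D)$ starts with $B_0=\{s_0\}$. In round $i=1,2,\ldots$ it does the following.
\begin{enumerate}
\item It runs $\IW(k)$ from each state of $B_{i-1}$, with a fresh novelty table, until the queue is empty. If a goal of $P$ is generated, it returns the path from $s_0$ to that goal. Otherwise, let $Y_i$ be the set of states generated in this round.
\item It forms the scale $V^i$ of all feature values seen since the start of the search.
\item For each boolean valuation $\beta$ occurring in $Y_i$ and each priority list $(X_1,\ldots,X_D)$, it selects a state $s\in Y_i$ with $\beta(s)=\beta$ that lexicographically maximizes $(S_{X_1}(s),\ldots,S_{X_D}(s))$ under $V^i$. The selected states form $B_i$.
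\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:beam}
Suppose that some \textbf{acyclic} rule set of depth $d$ is \textbf{$k$-sound} in $P$. For every $D\ge d$, $\BS(k,D)$ solves $P$ with at most
\[
\nu^2\,(2D+1)^m\,(mN)^d
\]
calls to $\IW(k)$. It expands $O(N^{d+k})$ states, returns a plan of length $O(N^{d+k})$, and runs in time $O\big(bN^{d+k}(N^{k-1}+T)\big)$, where $D$ is treated as fixed.
\end{theorem}

\begin{proof}
Let $V^0$ be the scale of the values in $s_0$, and write $\rho_i$ for the rank under $V^i$. By linearity, each $V^i$ is a scale. We show that if rounds $1,\ldots,i$ find no goal, there are states $s_j\in B_j$ with $\beta(s_j)\in W$ and
\[
\rho_0(s_0)<\rho_1(s_1)<\cdots<\rho_i(s_i).
\]

This holds for $i=0$. Assume that $s_{i-1}$ has been found and that round $i$ finds no goal. Pruning in $\IW(k)$ does not depend on the goal, so the call from $s_{i-1}$ extends a run of $\IW(k)$ on $P[s_{i-1}]$. By soundness and Theorem~\ref{thm:iw}, it generates a closest goal $s'$ of that subproblem. Since $s'$ is not a goal of $P$, the pair $(s_{i-1},s')$ is in $R$, and $\beta'=\beta(s')$ is in $W$. Parts 1 and 2 of Theorem~\ref{thm:rank} give
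\[
\rho_i(s')>\rho_i(s_{i-1})\ge\rho_{i-1}(s_{i-1}).
\]
Let $s_i$ be the state selected for $\beta'$ and the priority list $(X_1(\beta'),\ldots,X_D(\beta'))$. It has the same entries $\tau_j$ as $s'$, and its scores are lexicographically at least those of $s'$. Hence $\rho_i(s_i)\ge\rho_i(s')$, which completes the induction.

By part 3 of Theorem~\ref{thm:rank}, the chain has at most $H$ elements. So a goal is found by round $H$. Each round makes at most $\nu(2D+1)^m$ calls, which gives the stated number of calls.

A call expands $O(N^k)$ states, so the paths it finds have length $O(N^k)$. It generates $O(bN^k)$ states. In addition to the time in Theorem~\ref{thm:iw}, each of them takes time $T$ to evaluate, and time $O(N)$ to score by scanning the scale.
\end{proof}

The depth need not be known. One can take $D=m$ by Theorem~\ref{thm:depth}. One can also interleave the calls of the runs with $D=0,\ldots,m$, which costs at most $m+1$ times the bound for $D=d$.

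Bonet and Geffner (2021) obtain time $O(bN^{|\Phi|+2k-1})$ from a given sketch, without charging for the features. Under the same hypothesis and without the rules, Theorem~\ref{thm:beam} gives $O(bN^{d+2k-1})$ plus the cost of evaluating and scoring the features. For bounded $d$ and $k$, the number of expansions stays polynomial even when $|\Phi|=O(\log N)$.

\section{Optimal Policies and Width}

Soundness concerns all reachable states with a boolean valuation in $W$, and an optimal Markovian policy need not be sound. We now drop soundness and bound the width itself. Adding the features to the encoding is then no longer enough.

\begin{example}
Initially the atoms $a_1,\ldots,a_r$ are true, a flag $p$ is false, and a counter $c$ equals $3$. One action just sets $c=2$. Each of $r$ other initial actions sets $c=2$, makes $p$ true, and deletes one $a_i$. When $c=2$, the only action sets $c=1$ and makes $p$ false. When $c=1$, the goal $c=0$ can be reached in one step if all $a_i$ hold, and nothing can be done otherwise.

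The policy $\prule{\neg p,c>0}{c\dn}$ is terminating and optimal. At depth two there are $r$ dead ends and one solvable state. The $i$-th dead end differs from that state only in $a_i$. So the tuple $t_2$ of an admissible chain contains every $a_i$. The width is at least $r$, whichever functions of $(p,c)$ are added as atoms. A similar gadget appears in the reductions of Kaczmarczyk and Schierreich (2026).
\end{example}

These dead ends can be recognized from the types of the transitions that lead to them, so we record those types. Let $M=\max\{1,m\}$ and $K=2^{|\Phi|}MN$. The encoding $P^*$ extends each state with the set $Z$ of types used so far, and with the number of steps modulo $K^M$, written in base $K$. For each $1\le j\le M$, each digit $v$, and each set $R'$ of types, it has an atom $[j,v,R']$. This atom holds when the $j$-th least significant digit is $v$ and $Z\subseteq R'$. The encoding has $O(N)$ atoms, has the same plans as $P$, and does not depend on the policy.

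\begin{theorem}\label{thm:opt}
Let the policy $R$ solve $P$ \textbf{optimally}. Suppose that either
\begin{enumerate}
\item $R$ is acyclic with depth $d$, and $\ell=\max\{1,d\}$, or
\item no trajectory allowed by $R$ in $P$ repeats a valuation, and $\ell=\max\{1,m\}$.
\end{enumerate}
Then $w(P^*)\le\ell$. Moreover, a search that is given only $\Phi$ finds an optimal plan for $P$ in $O(N^\ell)$ expansions.
\end{theorem}

\begin{proof}
Let $L$ be the optimal plan length. In case 1, $L<H$ by Theorem~\ref{thm:rank}. In case 2, $L<2^{|\Phi|}N^m$. In both cases $L<K^\ell$ and $\ell\le M$.

For $0\le i\le L$, let $t_i$ consist of the atoms $[j,i_j,R]$ for $1\le j\le\ell$, where $i_j$ is the $j$-th least significant digit of $i$. An action sequence achieves $t_i$ exactly when its transitions are in $R$ and its length is congruent to $i$ modulo $K^\ell$. The policy provides such a sequence of length $i$. Hence the optimal plans for $t_i$ are the sequences of length $i$ with all transitions in $R$.

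None of these sequences meets a goal before step $L$, so they are allowed by the policy. For $i<L$, each of them extends by a transition in $R$, because $R$ solves $P$. For $i=L$, each ends in a goal, because $R$ is optimal. The chain is therefore admissible.

For the search, follow one allowed trajectory for each set of types, all in lockstep, and drop a trajectory when it cannot be extended. The trajectory for $R$ reaches a goal at step $L$, and no goal can be reached earlier. This takes at most $2^{6^{|\Phi|}}L$ expansions.
\end{proof}

An optimal Markovian policy with goal-separating features reaches each valuation on its trajectories at minimum cost (Bonet and Geffner 2021, Theorem 10). It thus never repeats a valuation. So case 2 includes the hypothesis of their Theorems 11 and 12, and it gives $\ell\le|\Phi|$.

The lockstep search is plain enumeration in the manner of Levin (1973), and it applies to sketches too. Let $R$ be acyclic, and assume $w(P[s])\le k$ only in the non-goal states reached from $s_0$ by repeatedly moving to a closest subproblem goal. For each set of types, solve its successive subproblems with $\IW(k)$. Ranks increase along the run for $R$, so $2^{6^{|\Phi|}}H$ calls suffice in total. The exponent $d+k$ is thus retained without soundness, but with a much larger constant.

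\section{Lower Bounds}

We first show that the exponents are exact for each rule set separately.

\begin{theorem}\label{thm:tight}
Let $R$ be acyclic with depth $d\ge1$, and let $k\ge0$. There are problems with arbitrarily large $N$, feature values below $N$, and $T=O(N)$, in which $R$ is $k$-sound and the only plan has length $\Omega(N^{d+k})$.

For $k=0$, $R$ is an optimal policy for these problems. Every encoding of them with $O(N)$ atoms and the same plans then has width and effective width at least $d$ for large $N$.
\end{theorem}

\begin{proof}
Choose a node $\beta$ on a cycle of $G_{d-1}$. For $1\le j\le d$, let $E_j$ be the set of internal edges of the component of $\beta$ in $G_{j-1}$. Then $E_1\supseteq\cdots\supseteq E_d\ne\emptyset$. Let $u_j$ be a closed walk at $\beta$ whose set of edges is $E_j$, and let $U=\sum_j|u_j|$. For $r\ge2$, let $\omega_{d+1}$ be the empty walk and define
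\[
\omega_j=(\omega_{j+1}\,u_j)^r,\qquad j=d,\ldots,1.
\]
The walk $\omega_1$ has length at least $r^d$.

\emph{Feature values.} Consider a numerical feature $n$ that changes along $\omega_1$. Let $j$ be largest such that an edge of $E_j$ changes it. Then $n$ does not change in $\omega_{j+1}$. We claim that a segment monotone for $n$ has at most $rU$ edges outside the copies of $\omega_{j+1}$.

For $j=1$ this is true of the whole walk. For $j\ge2$, an edge that changes $n$ survives from $E_{j-1}$ to $E_j$. So $n$ does not occur in $X_{j-1}(\beta)$, and $u_{j-1}$ both increases and decreases $n$. A monotone segment thus contains no full copy of $u_{j-1}$. It meets at most two copies of $u_{j-1}$, one copy of each of $u_1,\ldots,u_{j-2}$, and one copy of $\omega_j$. The claim follows.

Theorem~\ref{thm:realize} now gives valuations along $\omega_1$ with values at most $rU+1$.

\emph{The problem.} A state is a position $a$ in $\omega_1$ together with a delay $c\in\{0,\ldots,r^k-1\}$. The position is encoded by $d$ repetition counters with $r$ values each, and one variable that points to the next edge in $u_1,\ldots,u_d$ or marks the end. The delay is encoded by $k$ digits in base $r$. There is one atom per value of each variable. We add unused atoms so that $N=\Theta(r)$ and $N>rU+1$.

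The initial state is $(0,0)$. The only action increments $c$, and on overflow it resets $c$ and advances $a$. The goal is the last position, where no action applies. The only plan has length at least $r^{d+k}$.

The features of $(a,c)$ are those of position $a$. To compute $\mathit{down}(a)$ and $\mathit{up}(a)$ for a feature that changes, scan from $a$ in both directions, and use the counters to skip each copy of $\omega_{j+1}$ in constant time. By the claim this takes time $O(r)$.

\emph{Soundness.} Let $W$ contain all boolean valuations. From a non-goal state $(a,c)$, the later states with position $a$ have the same valuation. They are not subgoals, since $R$ is acyclic. The next state, $(a+1,0)$, is a subgoal. For $k=0$ it is one step away. For $k\ge1$, take the digit tuples of $c,c+1,\ldots,r^k-1$, followed by one position atom true at $a+1$ and false at $a$. Each tuple first holds at the corresponding step of the only trajectory, so this chain is admissible.

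Finally, for $k=0$ all transitions are in $R$, so $R$ is an optimal policy. In an encoding with $O(N)$ atoms, a plan found by $\IW(j)$ has length $O(N^j)$. Hence $j\ge d$ for large $N$.
\end{proof}

The remaining two results concern the cost of not knowing the rules. An algorithm solves a family within $E$ expansions if, on each of its problems, it generates a goal within $E$ expansions with probability at least $1/2$. It may know the family, but it accesses the particular problem only by expanding states.

\begin{theorem}\label{thm:sort}
Let $d\ge1$, and let $m$ be a positive multiple of $2d+1$. There is a family of problems with $N=(2d+1)m$, $|\Phi|=m+1$, and $\nu=2$, each with a terminating \textbf{$0$-sound} policy of depth at most $d$, that cannot be solved within fewer than
\[
\frac{(2d+1)^m}{2\,(m+1)^{2d+2}}
\]
expansions.
\end{theorem}

\begin{proof}
Put $h=2d+1$. The states are the vectors $x\in\{1,\ldots,h\}^m$ in which each value occurs $m/h$ times, and an action swaps two unequal entries. The number $A$ of states is the largest of at most $(m+1)^{2d}$ multinomial coefficients whose sum is $h^m$. So $A\ge h^m/(m+1)^{2d}$.

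Fix an initial state. For each other state $z$, the problem $P_z$ has $z$ as its only goal. The features are $n_i=x_i$ and a boolean goal flag $g$. The policy for $P_z$ has the rules
\[
\prule{\neg g,\,n_i>0}{n_i\dn,\,n_j\up,\,g?}\qquad\text{for all $i,j$ with } z_i<z_j.
\]
It is terminating. In any cycle of rules, choose one with least $z_i$; it decreases $n_i$, and no rule of the cycle increases $n_i$.

For soundness, let $x\ne z$, and let $v$ be the least value whose positions differ in $x$ and $z$. There are $i$ with $z_i=v<x_i$ and $j$ with $x_j=v<z_j$. Swapping these two entries satisfies a rule. So $W$ can be the set of all boolean valuations.

For the depth, we show by induction that the edges of $G_\ell$ change only features $n_i$ with $\ell<z_i\le h-\ell$. This holds for $\ell=0$. If it holds for $\ell$, then in $G_\ell$ the features with $z_i=\ell+1$ never increase, and those with $z_i=h-\ell$ never decrease. So no edge that changes them is in $G_{\ell+1}$. For $\ell=d$ only the value $d+1$ remains. Every edge involves two different values of $z$, so $G_d$ has no edges.

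Now choose $z$ uniformly and fix the random bits of the algorithm. Until $z$ is generated, the run coincides with the run in which no state is a goal. In $E$ expansions that run generates at most $Em^2/2$ states other than the initial one. The probability of success is thus at most $Em^2/(2(A-1))\le Em^2/A$. Hence $E\ge A/(2m^2)$.
\end{proof}

On this family, $\BS(0,d)$ makes at most $4(2d+1)^m\big((2d+1)m^2\big)^d$ expansions. For fixed $d$, the upper and lower bounds agree up to a polynomial in $m$, so the base $2d+1$ is exact.

\begin{theorem}\label{thm:double}
Let $d,q\ge1$. For arbitrarily large $N$ there is a family of problems with $|\Phi|=q+d+2$, each with a terminating \textbf{optimal} policy of depth at most $d$, that cannot be solved within fewer than
\[
2^{2^q-3}\,\big(N/(d+1)\big)^d
\]
expansions.
\end{theorem}

\begin{proof}
Let $\ell=2^q-1$ and $r\ge2\ell$. A state consists of a bit string $y$ of length at most $\ell$ and a counter $c$ with $d$ digits in base $r$. This takes $N=2\ell+dr\le(d+1)r$ atoms. Initially $y$ is empty and $c=r^d-1$. While $|y|<\ell$, the actions append a bit to $y$. After that, the only action decrements $c$, if it is positive. For $z\in\{0,1\}^\ell$, the goal of $P_z$ is $(z,0)$.

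The boolean features are the $q$ bits of $|y|$, the last bit of $y$ (zero if $y$ is empty), and a goal flag. The numerical features are the digits of $c$.

For each $i<\ell$, the policy has a rule that takes length $i$ to length $i+1$ and sets the last bit to $z_{i+1}$. For length $\ell$ it has one rule per digit. That rule applies when the digit is positive and all less significant digits are zero. It decreases the digit, increases the less significant ones, and lets the goal flag change.

This policy follows the only plan, so it is optimal. A cycle of rules can use only the counter rules, and the most significant digit that it decreases is never increased. So the policy is terminating, and its depth is at most $m=d$.

Choose $z$ uniformly and fix the random bits, as before. Generating $(y,0)$ requires $r^d-1$ expansions of states with string $y$. In $E$ expansions, the run without goals therefore tests at most $E/(r^d-1)$ of the $2^\ell$ strings. Success with probability $1/2$ requires $E\ge2^{\ell-1}(r^d-1)\ge2^{\ell-2}r^d$, which implies the bound.
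\end{proof}

\section{Conclusions}

Table~\ref{tab:results} collects the main results. A width-based search can benefit from an acyclic policy or sketch that it never sees, and the exponent of the search is governed by the depth of the rules. Soundness guarantees that a plan is found at a cost singly exponential in the number of features. Optimality gives shortest plans and, with added memory, bounded width. The Markovian property is needed for neither.

The lower bounds count expansions. For $k\ge2$, the running time in Theorem~\ref{thm:beam} has a further factor $N^{k-1}$ from the novelty tests, and we have not shown that this factor is necessary. We have also not evaluated the beam search experimentally.

\begin{table}[ht]
\centering
\begin{tabular}{@{}lp{0.38\textwidth}p{0.45\textwidth}@{}}
\toprule
Thm & Assumptions & Result\\
\midrule
\ref{thm:eff} & Acyclic, $0$-sound, values below $N$ & Effective width at most $\max\{1,d\}$ in $P^+$.\\
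\ref{thm:beam} & Acyclic, $k$-sound & $O(N^{d+k})$ expansions without the rules.\\
\ref{thm:opt} & Acyclic, optimal & Width at most $\max\{1,d\}$ in $P^*$.\\
\ref{thm:tight} & Any acyclic rule set, $d\ge1$ & The exponents $d$ and $d+k$ are attained.\\
\ref{thm:sort} & Unknown sound rules, fixed $d\ge1$ & Factor $(2d+1)^m/\mathrm{poly}(m)$ is needed.\\
\ref{thm:double} & Unknown optimal rules, fixed $d\ge1$ & Factor doubly exponential in $|\Phi|$ is needed.\\
\bottomrule
\end{tabular}
\caption{Main results for rules of depth $d$ over $m$ linear numerical features.}
\label{tab:results}
\end{table}

\section{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ben-Amram, A. M.; and Lee, C. S. 2009. Ranking functions for size-change termination II. \emph{Logical Methods in Computer Science} 5(2).

Bonet, B.; and Geffner, H. 2021. General policies, representations, and planning width. In \emph{Proc.\ AAAI}. Long version: General policies, serializations, and planning width, arXiv:2012.08033.

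Bonet, B.; and Geffner, H. 2024. General policies, subgoal structure, and planning width. \emph{Journal of Artificial Intelligence Research} 80. arXiv:2311.05490.

Bonet, B.; and Geffner, H. 2025. Learning general policies from examples. arXiv:2509.02794.

Colcombet, T.; Daviaud, L.; and Zuleger, F. 2014. Size-change abstraction and max-plus automata. In \emph{Proc.\ MFCS}.

Drexler, D.; Seipp, J.; and Geffner, H. 2022. Learning sketches for decomposing planning problems into subproblems of bounded width. In \emph{Proc.\ ICAPS}. arXiv:2203.14852.

Drexler, D.; St{\aa}hlberg, S.; Fritzsche, M.; and Bonet, B. 2026. Learning how to search for plans with exponentially less space. arXiv:2610.10954.

Junyent, M.; G\'omez, V.; and Jonsson, A. 2021. Hierarchical width-based planning and learning. In \emph{Proc.\ ICAPS}. arXiv:2101.06177.

Kaczmarczyk, A.; and Schierreich, \v{S}. 2026. Computing, or even approximating, planning width is hard, really. arXiv:2612.25088.

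Levin, L. A. 1973. Universal sequential search problems. \emph{Problems of Information Transmission} 9(3).

Lipovetzky, N.; and Geffner, H. 2012. Width and serialization of classical planning problems. In \emph{Proc.\ ECAI}.

Lipovetzky, N.; and Geffner, H. 2017. Best-first width search: Exploration and exploitation in classical planning. In \emph{Proc.\ AAAI}.

Mouret, J.-B.; and Clune, J. 2015. Illuminating search spaces by mapping elites. arXiv:1504.04909.

Nguyen, V. B. 2026. Planning width is hard to approximate even given the unique optimal plan. arXiv:2611.25484.

Srivastava, S.; Zilberstein, S.; Immerman, N.; and Geffner, H. 2011. Qualitative numeric planning. In \emph{Proc.\ AAAI}.

Zuleger, F. 2015. Asymptotically precise ranking functions for deterministic size-change systems. In \emph{Proc.\ CSR}.

\endgroup
\end{document}
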